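\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\def\bD{{\boldsymbol{D}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title{\bf A Short Proof of Asymptotic Normality for Difference-in-Differences on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf \large Abstract}
\end{center}

When treatments spill over along a network, inference for difference-in-differences requires a central limit theorem for dependent observations. Sato and Sugasawa (2026) identify a direct effect and an outward indirect effect, and they obtain asymptotic normality of their estimators by appeal to a general limit theorem for networks. We give a short, self-contained proof. One identity identifies both effects, and normality follows from two telescoping sums and a count of triples of units. The fourth-order calculation in the existing argument disappears, along with the hypothesis that supported it. Two examples show that the conventions under which we read the original statement cannot simply be omitted.

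\section{Introduction}

A policy applied to one unit often changes the outcomes of others. For difference-in-differences (DID), such interference contaminates the control group and makes the observations dependent. A common response is to summarize the treatments of other units by an exposure mapping \citep{Aronow2017,Xu2025}. \citet{Sato2026}, henceforth SS, condition instead on the whole treatment vector of a neighborhood. They identify an average direct treatment effect on the treated (ADTT) and an average indirect treatment effect on the treated (AITT) in their Theorems 1 and 2. They then show that the resulting inverse probability weighted (IPW) estimators are consistent and asymptotically normal in their Theorems 3 and 4. We regard the last result as the main theorem, and we prove all four.

The proof of normality in SS verifies a property called $\psi$-dependence and invokes Theorem 3.2 of \citet{Kojevnikov2021}, much as \citet{Leung2022} does for experiments. The difficulty lies in that theorem. It is proved by the method of \citet{Stein1972}, in a form whose best-known short version is due to \citet{Bolthausen1982}. Each summand $X_i$ is paired with the sum $S_i$ over a large ball around $i$. One then controls the units outside the ball, the error from truncating the variance, a Taylor remainder, and the fluctuation of $\sum_i X_iS_i$. The last step requires covariance bounds for quadruples of units and a fourth-order assumption of its own.

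This paper replaces those four estimates with one. We remove units in order of distance, first from a unit $i$ and then from a pair $\{i,j\}$. Every resulting term obeys the same covariance bound, and the bounds add up to a sum over triples (Lemma~\ref{lem:main}). There is no quadratic form to concentrate, so half of the main condition in Assumption 9 of SS can be dropped. The only limit theorem we use is L\'evy's continuity theorem.

The ingredients have a history. The identification argument is the weighting idea of \citet{Abadie2005}. Bounding Stein's error by a sum over triples is due to \citet{Barbour1989} in the case of exact local independence. Expansions by distance under mixing appear in \citet{Tikhomirov1980}, \citet{Rio1995} and \citet{Sunklodas2007}, and the differential equation for the characteristic function is Tikhomirov's device. The closest work is \citet{Liu2022}, who develop such expansions to all orders. Their mixing theorems concern stationary fields on $\mathbb Z^d$ with at least linearly growing variance, and so do not cover the present setting. Our contribution is a short form of the lowest-order argument that needs no stationarity, lattice or linear growth of the variance, and whose error is controlled by the assumptions of SS.

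The printed statement of the main theorem needs three clarifications. First, its variance should be that of $n^{-1/2}$ times the sum of the summands, not $n^{-1}$ times the sum. Second, the propensity scores are taken at their true values, as they are in the proof in SS. Third, the undefined exponent $d$ in their Assumption 9 is read as the growth exponent of the network. Section~\ref{sec:ex} shows that the statement is false if any one of these is omitted.

Section 2 treats identification, and Section 3 defines the estimators. Section 4 states the key inequality and the limit theorems. Section 5 contains the examples, and Section 6 concludes. Complete proofs are in the Supplementary Material, which follows the references.

\section{Identification}

We use a notation in which the direct effect of a unit is its effect on itself, so that the two estimands can be handled together.

\subsection{Setup and potential outcomes}

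The units $i\in I_n=\{1,\ldots,n\}$ form an undirected network with path distance $l_A$, which is infinite between components. Write
$$
N(i;s)^+=\{j: l_A(i,j)\le s\},\qquad N^\partial(i;s)=\{j:l_A(i,j)=s\}
$$
for balls and shells. Let $N_i$ consist of the $L\ge1$ nearest other units to $i$, and put $N_i^+=N_i\cup\{i\}$. Unit $i$ has a treatment $D_i\in\{0,1\}$, a pre-treatment outcome $Y_{1i}$, and a post-treatment outcome $Y_{2i}=y_{2i}(D_i,\bD_{N_i})$. All outcomes and potential outcomes are integrable, and $\Delta Y_i=Y_{2i}-Y_{1i}$. As in SS, the network and the attributes $z_i$ are fixed, so we omit them from conditional expectations.

For $j\in N_i^+$, let $\bD_{ij}=(D_k)_{k\in N_j^+\setminus\{i\}}$ collect the treatments, other than $D_i$, that enter the outcome of $j$. Let $y_{ij}^{(1)}$ and $y_{ij}^{(0)}$ be the second-period outcomes of $j$ when $D_i$ is set to $1$ and to $0$, with $\bD_{ij}$ left at its realized value. Put
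$$
\pi_i=P(D_i=1),\qquad e_{ij}=P(D_i=1\mid\bD_{ij}),\qquad w_{ij}=\frac{D_i-e_{ij}}{1-e_{ij}}.
$$
We suppose $\pi_i>0$ and $e_{ij}<1$, so that the formulas below are defined. In the notation of SS, $e_{ii}$ is $e_i$, and $e_{ij}$ is $e'_{ij}$ for $j\ne i$.

\subsection{Causal estimands}

\begin{df}
Let $\tau_{ij}=E[y_{ij}^{(1)}-y_{ij}^{(0)}\mid D_i=1]$. The ADTT and the AITT of SS are
$$
\tau_{\mathrm{dir}}=\frac1n\sum_{i}\tau_{ii},\qquad
\tau_{\mathrm{ind}}=\frac1{nL}\sum_i\sum_{j\in N_i}\tau_{ij}.
$$
\end{df}

\subsection{Identification results}

The cases $j=i$ and $j\ne i$ of the following condition are the two parts of Assumption 2 of SS.

\begin{as}[Conditional parallel trends]\label{as:trend}
For all $i$ and $j\in N_i^+$, the conditional mean $E[y_{ij}^{(0)}-Y_{1j}\mid D_i,\bD_{ij}]$ is a function of $\bD_{ij}$ alone.
\end{as}

\begin{thm}\label{thm:id}
Under Assumption~\ref{as:trend}, for all $i$, all $j\in N_i^+$ and every function $g_{ij}$ of $\bD_{ij}$,
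$$
\tau_{ij}=E[\phi_{ij}],\qquad\text{where}\quad \phi_{ij}=\frac{w_{ij}}{\pi_i}\,(\Delta Y_j-g_{ij}).
$$
\end{thm}

Taking $g_{ij}=0$ and averaging gives Theorems 1 and 2 of SS.

\section{Estimation}

Set $\phi_i=\phi_{ii}$ for the ADTT and $\phi_i=L^{-1}\sum_{j\in N_i}\phi_{ij}$ for the AITT, and let $\tau$ denote the corresponding estimand. Define
$$
\widehat\tau=\frac1n\sum_i\phi_i,\qquad X_i=\phi_i-E[\phi_i],\qquad S=\sum_iX_i,\qquad \sigma_n^2=\Var(S).
$$
By Theorem~\ref{thm:id}, $S=n(\widehat\tau-\tau)$.

The choice $g_{ij}=0$ gives the IPW estimators. The doubly robust (DR) estimators of SS have the same form. Indeed, for outcome regressions $\mu_1$ and $\mu_0$, checking the cases $D=1$ and $D=0$ shows that
\begin{align*}
&D(\Delta Y-\mu_1)-\frac{(1-D)e}{1-e}(\Delta Y-\mu_0)+e(\mu_1-\mu_0)\\
&\qquad=\frac{D-e}{1-e}\,\{\Delta Y-(1-e)\mu_1-e\mu_0\}.
\end{align*}
They therefore correspond to $g=(1-e)\mu_1+e\mu_0$, and the results below cover them when the nuisance functions are known.

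\section{Asymptotic Properties}

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

\subsection{Local dependence on networks}

\begin{df}
For $s\in[0,\infty]$, let $\theta_n(s)$ be the supremum of $|\Cov(U,V)|$ over real random variables with $|U|,|V|\le1$, where $U$ is a function of $(X_i)_{i\in H}$, $V$ is a function of $(X_i)_{i\in H'}$, and $l_A(i,j)\ge s$ for all $i\in H$ and $j\in H'$. Put
$$
\rho_{ijk}=\max\big\{l_A(i,j),\ \min\{l_A(i,k),l_A(j,k)\}\big\},\qquad
T_n(r)=\sum_{i,j,k:\ \rho_{ijk}\le r}\theta_n(\rho_{ijk}).
$$
\end{df}

The function $\theta_n$ is non-increasing and at most $1$. The number $\rho_{ijk}$ is large when $j$ is far from $i$ or when $k$ is far from both.

\subsection{Assumptions}

Let $x_i=(Y_{1i},D_i,\epsilon_i)$, where $\epsilon_i$ is the error in the second-period outcome.

\begin{as}[Local interference]\label{as:local}
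There is a fixed $K\ge1$ such that, for every $i$, $N_i\subset N(i;K)^+$ and $Y_{2i}$ is a function of $(x_k)_{k\in N(i;K)^+}$.
\end{as}

\begin{as}[Overlap and boundedness]\label{as:bounded}
The scores $\pi_i$ and $e_{ij}$ lie in a fixed compact subinterval of $(0,1)$, and $|Y_{1i}|,|Y_{2i}|,|g_{ij}|\le C$.
\end{as}

\begin{as}[$\alpha$-mixing]\label{as:mixing}
There is a function $\widehat\alpha(s)$, tending to $0$ as $s\to\infty$, such that $|P(B\cap B')-P(B)P(B')|\le C\widehat\alpha(s)$ whenever $B\in\sigma(x_i:i\in H)$, $B'\in\sigma(x_i:i\in H')$ and $l_A(H,H')\ge s$.
\end{as}

Assumption~\ref{as:local} is the form in which SS use their Assumptions 3 and 4 in the proof of their Lemma 1. Assumption~\ref{as:bounded} restates their Assumptions 5 and 6; the bound on $g_{ij}$ is automatic for IPW and for DR with the true regressions. Assumption~\ref{as:mixing} is their Assumption 7, with its bounded prefactor replaced by a constant.

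Let $\kappa=K$ for the ADTT and $\kappa=2K$ for the AITT. Following SS, put $\tilde\theta_s=1$ for $s<2\kappa$ and $\tilde\theta_s=\widehat\alpha(s-2\kappa)$ otherwise. Given a radius $r_n$, put
$$
b_i(s)=\max_{j\in N^\partial(i;s)}\big|N(i;r_n)^+\setminus N(j;s-1)^+\big|,
$$
where an empty maximum is $0$. Sums over $s$ run over integers.

\begin{as}[Weak dependence for LLN]\label{as:LLN}
$\sum_i\sum_{s\ge0}|N^\partial(i;s)|\,\tilde\theta_s=o(n^2)$.
\end{as}

\begin{as}[Weak dependence for CLT]\label{as:CLT}
For some sequence $r_n\ge1$,
$$
\frac1{\sigma_n^3}\sum_i\sum_{1\le s\le r_n}|N^\partial(i;s)|\,b_i(s)\,\tilde\theta_s\to0,
\qquad \frac{n^2\tilde\theta_{r_n}}{\sigma_n^2}\to0.
$$
\end{as}

Every unit has an adjacent unit by Assumption~\ref{as:local}. Hence each term with $s=1$ is at least $1$, and the first limit implies
\begin{equation}\label{eq:sigma}
n/\sigma_n^3\to0.
\end{equation}

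Assumption~\ref{as:LLN} is Assumption 8 of SS. Assumption~\ref{as:CLT} follows from their Assumption 9, which asks for $r_n\to\infty$ and $p>4$ such that, for both $m=1$ and $m=2$,
\begin{equation}\label{eq:SS}
\frac1{\sigma_n^{2+m}}\sum_i\sum_{s\ge0}s^{d-1}\,b_i(s)^m\,\tilde\theta_s^{\,1-(2+m)/p}\to0,
\qquad \frac{n^2\tilde\theta_{r_n}^{\,1-1/p}}{\sigma_n}\to0.
\end{equation}
Here $s^{d-1}$ stands in for the shell sizes in the conditions of \citet{Kojevnikov2021}. We accordingly read $d\ge1$ as an exponent for which
\begin{equation}\label{eq:shell}
|N^\partial(i;s)|\le Cs^{d-1}\qquad(s\ge1),
\end{equation}
as on a $d$-dimensional lattice. To check the implication, note that the sequence $\tilde\theta_s$ is bounded, so $\tilde\theta_s\le C\tilde\theta_s^{1-3/p}$. The case $m=1$ of (\ref{eq:SS}) then gives the first limit in Assumption~\ref{as:CLT}. The second follows because eventually $\tilde\theta_{r_n}\le1$ and, by (\ref{eq:sigma}), $\sigma_n\ge1$. The case $m=2$ is not needed.

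\subsection{Main theorems}

Normality rests on the following inequality, which holds for every network and requires none of the assumptions above.

\begin{lem}\label{lem:main}
Let $X_1,\ldots,X_n$ be centered random variables with $|X_i|\le1$, and let their sum $S$ have variance $\sigma_n^2$. If $f:\mathbb R\to\mathbb R$ has a bounded Lipschitz derivative, then for every $r\ge0$,
$$
\big|E[Sf(S)]-\sigma_n^2E[f'(S)]\big|\le2\Lip(f')\,T_n(r)+2\|f'\|_\infty\,n^2\theta_n(r).
$$
\end{lem}

Both theorems below apply to the ADTT and to the AITT.

\begin{thm}[Consistency]\label{thm:LLN}
Under Assumptions~\ref{as:trend}--\ref{as:LLN}, $\widehat\tau-\tau\to0$ in probability. This remains true if $\pi_i$, $e_{ij}$ and $g_{ij}$ are replaced by fitted values that satisfy the bounds of Assumption~\ref{as:bounded} and whose absolute errors, averaged over the pairs $(i,j)$ in the estimator, tend to $0$ in probability.
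\end{thm}

\begin{thm}[Asymptotic normality]\label{thm:CLT}
Under Assumptions~\ref{as:trend}--\ref{as:mixing} and \ref{as:CLT},
$$
\frac{\sqrt n\,(\widehat\tau-\tau)}{\Var(n^{-1/2}\sum_i\phi_i)^{1/2}}=\frac{S}{\sigma_n}\ \to\ N(0,1)
$$
in distribution. In particular, this holds with (\ref{eq:SS}) and (\ref{eq:shell}) in place of Assumption~\ref{as:CLT}.
\end{thm}

\section{Two Examples}\label{sec:ex}

We now justify the clarifications made in the Introduction. Both examples concern the IPW estimator of the ADTT. In both, $K=L=1$, there are no covariates, $Y_{1i}=0$, and the treatments are independent fair coin flips that are independent of the errors. All propensity scores equal $1/2$, and Assumptions 1--6 of SS hold.

\subsection{Normalization and fitted propensity scores}

Take a cycle with $N_i=\{i+1\}$ modulo $n$, constant errors, and $Y_{2i}=1$ under every treatment. Then $\tau=0$, the $\phi_i=\pm2$ are independent, and $\sigma_n^2=4n$. With $\widehat\alpha(s)=\mathbf 1\{s\le0\}$, conditions (\ref{eq:SS}) and (\ref{eq:shell}) hold for $d=1$ and $r_n=\log n$. Under the normalization printed in SS, the statistic would be $\sqrt n\,S/\sigma_n$, which is not tight.

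Now fit the scores by logistic regression. The regression of $D_i$ on an intercept and $D_{i+1}$ is saturated. With probability tending to one, $\widehat e_{ii}$ is thus the treated fraction among the units that share the value of $D_{i+1}$. The weights $(D_i-\widehat e_{ii})/(1-\widehat e_{ii})$ sum to zero within each of the two groups, and $\widehat\pi_i$ does not depend on $i$. The fitted estimator is then exactly $0$, so it cannot replace $\widehat\tau$ in Theorem~\ref{thm:CLT}, although the model is correctly specified.

\subsection{The growth exponent}

Join each $i\ge2$ to $\lfloor i/2\rfloor$. This tree has degrees at most $3$ and diameter at most $2\log_2n$. Let all errors equal one Bernoulli variable $\epsilon$ with mean $q=n^{-1/4}$, and let $Y_{2i}=D_i\epsilon$. Events that depend on disjoint sets of units are independent given $\epsilon$, so their covariance is at most $\Var(\epsilon)\le q$ in absolute value. Thus Assumption~\ref{as:mixing} holds with $\widehat\alpha(s)=2^{-s/8}$.

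Here $\phi_i=2D_i\epsilon$ and $\sigma_n^2=q(n^2+n)-q^2n^2\sim n^{7/4}$. Take $r_n=n$ and any $d\ge1$. The first expression in (\ref{eq:SS}) is $O\{n^{1+m-7(2+m)/8}(\log n)^d\}=o(1)$ for $m=1,2$, and the second is exponentially small. Yet with probability $1-q$ we have $S/\sigma_n=-nq/\sigma_n$, which tends to $0$. Condition (\ref{eq:SS}) therefore does not imply normality unless $d$ is tied to the network, even when the degrees are bounded.

\section{Concluding Remarks}

Identification, consistency and asymptotic normality of the network DID estimators follow from one weighting identity and elementary covariance bounds. Lemma~\ref{lem:main} uses nothing specific to DID, so it is available for other averages of bounded local statistics. We have not addressed the results of SS on variance estimation or on misspecified propensity scores. Normality with fitted nuisance functions also requires a separate analysis, since the first example shows that fitting can change the limit.

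\begin{thebibliography}{99}

\bibitem[Abadie(2005)]{Abadie2005}
Abadie, A. (2005). Semiparametric difference-in-differences estimators. \emph{Review of Economic Studies} 72, 1--19.

\bibitem[Aronow and Samii(2017)]{Aronow2017}
Aronow, P.~M. and C. Samii (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.

\bibitem[Barbour et~al.(1989)]{Barbour1989}
Barbour, A.~D., M. Karo\'nski, and A. Ruci\'nski (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{Journal of Combinatorial Theory, Series B} 47, 125--145.

\bibitem[Bolthausen(1982)]{Bolthausen1982}
Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Annals of Probability} 10, 1047--1050.

\bibitem[Kojevnikov et~al.(2021)]{Kojevnikov2021}
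Kojevnikov, D., V. Marmer, and K. Song (2021). Limit theorems for network dependent random variables. \emph{Journal of Econometrics} 222, 882--908.

\bibitem[Leung(2022)]{Leung2022}
Leung, M.~P. (2022). Causal inference under approximate neighborhood interference. \emph{Econometrica} 90, 267--293.

\bibitem[Liu and Austern(2022)]{Liu2022}
Liu, T. and M. Austern (2022). Wasserstein-$p$ bounds in the central limit theorem under weak dependence. arXiv:2209.09377.

\bibitem[Rio(1995)]{Rio1995}
Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. \emph{ESAIM: Probability and Statistics} 1, 35--61.

\bibitem[Sato and Sugasawa(2026)]{Sato2026}
Sato, A. and S. Sugasawa (2026). Difference-in-differences under local dependence on networks. arXiv:2602.01631.

\bibitem[Stein(1972)]{Stein1972}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} 2, 583--602.

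\bibitem[Sunklodas(2007)]{Sunklodas2007}
Sunklodas, J. (2007). On normal approximation for strongly mixing random variables. \emph{Acta Applicandae Mathematicae} 97, 251--260.

\bibitem[Tikhomirov(1980)]{Tikhomirov1980}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory of Probability and Its Applications} 25, 790--809.

\bibitem[Xu(2025)]{Xu2025}
Xu, R. (2025). Difference-in-differences with interference. arXiv:2306.12003.

\end{thebibliography}

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem~\ref{thm:id}}

We have $\Delta Y_j=D_i(y_{ij}^{(1)}-y_{ij}^{(0)})+y_{ij}^{(0)}-Y_{1j}$ and $w_{ij}D_i=D_i$. Hence
$$
\pi_i\phi_{ij}=D_i\big(y_{ij}^{(1)}-y_{ij}^{(0)}\big)+w_{ij}\big(y_{ij}^{(0)}-Y_{1j}-g_{ij}\big).
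$$
The first term has mean $\pi_i\tau_{ij}$. By Assumption~\ref{as:trend}, conditioning on $(D_i,\bD_{ij})$ turns the second term into $w_{ij}$ times a function of $\bD_{ij}$. This has mean zero because $E[w_{ij}\mid\bD_{ij}]=0$. \qed

\section{Proof of Lemma~\ref{lem:main}}

Let $X=(X_1,\ldots,X_n)$, and let $F(v)=f'(v_1+\cdots+v_n)$ for $v\in[-1,1]^n$. Given $i$, $j$ and $u\in[0,1]$, define a vector $X^*$ by
$$
X_k^*=\begin{cases}0&\text{if } l_A(i,k)<l_A(i,j),\\ uX_k&\text{if } l_A(i,k)=l_A(i,j),\\ X_k&\text{if } l_A(i,k)>l_A(i,j).\end{cases}
$$
Remove the shells around $i$ from $S$ one at a time, nearest first, with any units at infinite distance forming the last shell. The fundamental theorem of calculus, applied at each removal, gives
$$
f(S)-f(0)=\sum_jX_j\int_0^1F(X^*)\,du .
$$
Multiply by $X_i$, sum over $i$ and take expectations. Since $E[S]=0$ and $\sigma_n^2=\sum_{i,j}E[X_iX_j]$, we obtain
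\begin{equation}\label{eq:first}
E[Sf(S)]-\sigma_n^2E[f'(S)]=\sum_{i,j}\int_0^1\Lambda(F)\,du,
\end{equation}
where $\Lambda=\Lambda_{iju}$ is the linear functional
$$
\Lambda(G)=E[X_iX_jG(X^*)]-E[X_iX_j]\,E[G(X)].
$$

Fix $i$, $j$ and $u$. We claim that if a continuous function $G$ on $[-1,1]^n$ depends only on coordinates $k$ with $\rho_{ijk}\ge t$, then
\begin{equation}\label{eq:claim}
|\Lambda(G)|\le2\|G\|_\infty\,\theta_n(t).
\end{equation}

\noindent
Case 1: $t\le l_A(i,j)$. Both $X_jG(X^*)$ and $X_j$ involve only units at distance at least $t$ from $i$. As $X_i$ is centered, each of the two terms of $\Lambda(G)$ is at most $\|G\|_\infty\theta_n(t)$ in absolute value.

\smallskip\noindent
Case 2: $t>l_A(i,j)$. The coordinates on which $G$ depends are at distance at least $t$ from both $i$ and $j$. On them $X^*=X$, so $|\Lambda(G)|=|\Cov(X_iX_j,G(X))|\le\|G\|_\infty\theta_n(t)$.

\smallskip
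Now list the units as $k_1,\ldots,k_n$ in non-decreasing order of $\rho_{ijk}$, and let $h$ be the number of them with $\rho_{ijk}\le r$. Put $F_a(v)=f'(v_{k_a}+\cdots+v_{k_n})$ and $F_{n+1}=f'(0)$. Then
$$
F=\sum_{a=1}^h(F_a-F_{a+1})+F_{h+1},\qquad\|F_a-F_{a+1}\|_\infty\le\Lip(f').
$$
Apply (\ref{eq:claim}) to the $a$th difference with $t=\rho_{ijk_a}$, and to $F_{h+1}$ with $t=r$. This gives
$$
|\Lambda(F)|\le2\Lip(f')\sum_{k:\ \rho_{ijk}\le r}\theta_n(\rho_{ijk})+2\|f'\|_\infty\,\theta_n(r).
$$
Substitution in (\ref{eq:first}) proves the lemma. \qed

\section{Proofs of Main Theorems}

The $\phi_i$ are uniformly bounded by Assumption~\ref{as:bounded}. After dividing them by a constant, we may assume $|X_i|\le1$.

By Assumption~\ref{as:local}, $X_i$ is a function of the $x_k$ with $l_A(i,k)\le\kappa$. For $s\ge2\kappa$, the variables $U$ and $V$ in the definition of $\theta_n(s)$ are therefore functions of the $x_k$ on two sets at distance at least $s-2\kappa$. Apply Assumption~\ref{as:mixing} inside Hoeffding's identity
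$$
\Cov(U,V)=\int_{-1}^1\!\int_{-1}^1\Cov(\mathbf 1\{U>u\},\mathbf 1\{V>v\})\,du\,dv,
$$
and use $\theta_n\le1$ for $s<2\kappa$. We obtain
\begin{equation}\label{eq:theta}
\theta_n(s)\le C\tilde\theta_s\quad(0\le s<\infty),\qquad\text{and hence}\quad\theta_n(\infty)=0.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:LLN}}

By Theorem~\ref{thm:id}, (\ref{eq:theta}) and Assumption~\ref{as:LLN},
$$
E[(\widehat\tau-\tau)^2]=\frac1{n^2}\sum_{i,j}E[X_iX_j]\le\frac C{n^2}\sum_i\sum_{s\ge0}|N^\partial(i;s)|\,\tilde\theta_s\to0.
$$
Within the bounds of Assumption~\ref{as:bounded}, $\phi_{ij}$ is uniformly Lipschitz in $(\pi_i,e_{ij},g_{ij})$. Inserting fitted values thus changes $\widehat\tau$ by at most a constant times their average absolute error. \qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

We first bound $T_n(r_n)$. The triples with $i=j=k$ contribute at most $n$. For any other triple in the sum, let $s\ge1$ be the median of its three pairwise distances. At least two of these distances are at most $\rho_{ijk}$. Hence $s\le\rho_{ijk}\le r_n$, and the triple contributes at most $\theta_n(s)$.

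Reorder the triple so that $l_A(i,k)\le l_A(i,j)=s\le l_A(j,k)$. At most six triples have the same reordering. Now $j\in N^\partial(i;s)$ and $k\in N(i;r_n)^+\setminus N(j;s-1)^+$, so
$$
T_n(r_n)\le n+6\sum_i\sum_{1\le s\le r_n}|N^\partial(i;s)|\,b_i(s)\,\theta_n(s).
$$
By (\ref{eq:sigma}), (\ref{eq:theta}) and Assumption~\ref{as:CLT}, we have $T_n(r_n)=o(\sigma_n^3)$ and $n^2\theta_n(r_n)=o(\sigma_n^2)$.

Let $\chi_n(t)=E[f(S)]$ with $f(x)=\exp(\mathrm itx/\sigma_n)$. Then
$$
\chi_n'(t)+t\chi_n(t)=\frac{\mathrm i}{\sigma_n}\big\{E[Sf(S)]-\sigma_n^2E[f'(S)]\big\}.
$$
Lemma~\ref{lem:main}, applied to the real and imaginary parts of $f$, gives
$$
|\chi_n'(t)+t\chi_n(t)|\le4t^2\,\frac{T_n(r_n)}{\sigma_n^3}+4|t|\,\frac{n^2\theta_n(r_n)}{\sigma_n^2}.
$$
The derivative of $\exp(t^2/2)\chi_n(t)$ therefore tends to zero uniformly on bounded intervals. Since $\chi_n(0)=1$, it follows that $\chi_n(t)\to\exp(-t^2/2)$ for every $t$. By L\'evy's continuity theorem, $S/\sigma_n\to N(0,1)$ in distribution, and $S=n(\widehat\tau-\tau)$ by Theorem~\ref{thm:id}. \qed

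\end{document}
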